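# The critical order of the sensitivity formula for convex programs in Banach lattices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a convex vector program whose right-hand side ranges over an open convex subset of a Banach space $Z$, and whose optimal value, an infimum in an order complete Banach lattice $W$, is finite and continuous there. We study how accurately a Lagrange multiplier predicts the change in this value. For inequality constraints in $L^p$ and values in $L^q$, with $1\le q<p<\infty$, there is a dense set of right-hand sides at which the multiplier is unique and the error for a perturbation $h$ is $O(\|h\|^{\alpha})$, where $\alpha=\min\{p,q+1\}/q$. For equality constraints and $q<\min\{p,2\}$, the exponent is $\min\{p,2\}/q$. The constants do not depend on the dimensions, and both exponents are optimal in infinite dimension. More generally, the critical exponent is computed whenever $Z$ and $W$ are infinite-dimensional Banach lattices. For equality constraints in an arbitrary Banach space, with $Z$ and $W$ infinite-dimensional, some exponent $\alpha>1$ serves for all programs if and only if $Z$ is superreflexive and, for some $q<p$, $Z$ has type $p$ and $W$ is $q$-concave. Otherwise no rate at all can be guaranteed.

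*Keywords:* Vector optimization; Sensitivity; Lagrange multiplier; Convex operator; Banach lattice

## 1. Introduction

A Lagrange multiplier is useful in sensitivity analysis because it predicts the effect of changing the right-hand side of a program. If $F(b)$ is the optimal value and $L_b$ is a multiplier at $b$, the prediction is
$$F(b+h)\approx F(b)-L_bh .$$
For a convex program with finitely many constraints and objectives, Alexandrov's theorem makes the error quadratic at almost every $b$. This gives no control as the dimensions grow, and it says nothing about programs in function spaces.

A duality theory for such programs was developed by Balbás and Jiménez Guerra [1]. They compose the objective with a positive operator $T$ taking values in an order complete Banach lattice $W$, so that the multipliers are operators from the constraint space $Z$ into $W$. In this setting Jiménez Guerra, Melguizo and Muñoz-Bouzo [2] express the sensitivity of a convex program through a dual solution and the sensitivity of that solution. This raises the question of how much regularity of the value and of the multipliers follows from convexity alone.

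One approach is the differentiability theory of convex operators. Borwein [3,4] and Kirov [5] obtained generic Fréchet differentiability, notably for order bounded operators. Veselý and Zajíček [6] obtained smaller exceptional sets, for instance when the space of linear operators is separable and the range is countably Daniell. These theorems give an error $o(\|h\|)$, without a rate.

Rates are known for scalar objectives. By the work of Fabian [7] and of Borwein and Preiss [8], a continuous convex function on a $p$-smooth space has an expansion of order $p$ on a dense set; see also [9]. That set need not be residual, so the result cannot simply be applied to one scalarization after another. For general Lipschitz maps, uniform affine approximation fails whenever both spaces are infinite-dimensional [10]; see [11] for quantitative results with finite-dimensional domain.

The present paper determines the critical order of the error for lattice-valued convex programs. The answer depends on the kind of constraint. For $Z=L^p$, $1<p<\infty$, and $W=L^q$, both infinite-dimensional, it is
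$$\frac{\min\{p,2\}}{q}\quad\text{for equalities},\qquad \frac{\min\{p,q+1\}}{q}\quad\text{for inequalities},$$
provided that the number in question exceeds $1$. When it does not, there is no rate. For example, with constraints in $L^3$ and values in $L^2$, inequalities always give order $3/2$ on a dense set, whereas equalities may give no rate at any point. The results concern the $W$-valued optimal value, that is, the part of the objective seen by $T$. Remark 14 shows that this restriction is necessary.

Section 2 fixes the notation and collects the results quoted from Banach space theory. Section 3 shows that the order of the error is equivalent to a Hölder estimate for the multipliers (Theorem 3), and that an order reached somewhere by every program is reached with uniform constants (Theorem 4). Section 4 proves the sensitivity estimates, the central one being Theorem 8. In Section 5, Theorem 12 gives the critical order, and Theorem 13 specializes it to Lebesgue spaces, including programs of finite size.

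## 2. Notations and preliminaries

All spaces are real. The Banach spaces $Y$ and $Z\ne\{0\}$ are ordered by closed convex pointed cones $Y_+$ and $Z_+$. The choice $Z_+=\{0\}$ is allowed and describes equality constraints. The space $W$ is an order complete Banach lattice, and $T:Y\to W$ is a positive continuous linear operator. We write $\mathfrak L(Z,W)$ for the continuous linear operators, $B(b,\rho)$ for closed balls in $Z$, and $B=B(0,1)$.

Let $D$ be a convex subset of a Banach space $X$, let $f:D\to Y$ and $g:D\to Z$ be convex, and let $V\subset Z$ be nonempty, open and convex. For $b\in V$ consider
$$\left.\begin{array}{c}\operatorname{Min} f(x)\\ x\in D,\ g(x)\le b\end{array}\right\}\qquad(1_b)$$
and its *$T$-value*
$$F(b)=\inf\{Tf(x)\mid x\in D,\ g(x)\le b\}.$$
The program is *regular* if this infimum exists in $W$, over a nonempty set, for every $b\in V$, and $F$ is continuous on $V$. A point attaining the infimum is a $T$-optimal solution in the sense of [1,2]. Attainment will not be required. The set of Lagrange $T$-multipliers is
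$$\Lambda(b)=\Big\{L\in\mathfrak L(Z,W)\ \Big|\ L\ge0,\ F(b)=\inf_{x\in D}\big[Tf(x)+L(g(x)-b)\big]\Big\}.$$

For a convex operator $F$ on a convex set $U\subset Z$, let $\partial F(b)$ be the set of $S\in\mathfrak L(Z,W)$ such that $S(z-b)\le F(z)-F(b)$ for all $z\in U$. Put
$$\Delta_F(b,h)=F(b+h)+F(b-h)-2F(b).$$
This second difference is nonnegative and convex in $h$. We shall often use that $v\le w\le v'$ implies $\|w\|\le\|v\|+\|v'\|$. The next lemma is standard (cf. [3,12]).

**Lemma 1.** *Let $F:U\to W$ be convex.*

(a) *If $\|F\|\le m$ on $B(b,2\rho)\subset U$, then $F$ is $(4m/\rho)$-Lipschitz on $B(b,\rho)$.*

(b) *If $F$ is $\ell$-Lipschitz near an interior point $b$, then $\partial F(b)$ is nonempty and its elements have norm at most $2\ell$.*

(c) *If $F$ is continuous and nonincreasing, then on each nonempty open convex $V\subset U$ it is the $T$-value of a regular program with $T$-optimal solutions, where $T$ is the identity of $W$.*

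(d) *Conversely, the $T$-value $F$ of a regular program is convex, nonincreasing and locally Lipschitz, and $\Lambda(b)=-\partial F(b)\neq\emptyset$ for every $b\in V$.*

**Proof.** (a) For $y'=y+te$ with $y,y'\in B(b,\rho)$, $t>0$ and $\|e\|=1$, convexity gives
$$\frac{F(y)-F(y-\rho e)}{\rho}\le\frac{F(y')-F(y)}{t}\le\frac{F(y'+\rho e)-F(y')}{\rho}.$$

(b) The operator $h\mapsto\inf_{t>0}(F(b+th)-F(b))/t$ is sublinear, so it has a linear minorant $S$ by the Hahn–Banach–Kantorovich theorem. This minorant, like any subgradient, satisfies $F(b)-F(b-h)\le Sh\le F(b+h)-F(b)$, which gives the norm bound.

(c) Take $X=Z$, $D=U$, $f=F$ and $g(x)=x$.

(d) Convexity and monotonicity follow from the definition, and (a) gives the Lipschitz property. If $L\in\Lambda(b)$ and $g(x)\le z$, then
$$Tf(x)\ge F(b)-L(g(x)-b)\ge F(b)-L(z-b),$$
so $-L\in\partial F(b)$.

Conversely, let $-L\in\partial F(b)$. Monotonicity of $F$ gives $L\ge0$. For $x\in D$ and small $t>0$, convex combinations of $x$ with feasible points of $(1_b)$ show that
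$$F(b)-tL(g(x)-b)\le F\big(b+t(g(x)-b)\big)\le(1-t)F(b)+tTf(x).$$
Thus $F(b)\le Tf(x)+L(g(x)-b)$. The opposite inequality for the infimum follows by restricting $x$ to feasible points. $\square$

If $Z$ is a Banach lattice with its natural cone, continuity of a finite $T$-value is automatic. Indeed, given $h_n\to0$, pass to a subsequence for which $k=\sum n|h_n|$ converges and has small norm. Monotonicity and convexity give $|F(b+h_n)-F(b)|\le(F(b-k)-F(b))/n$.

**Definition 2.** Let $\alpha>1$. A point $b\in V$ is a *point of order $\alpha$* of a regular program if
$$\|F(b+h)-F(b)+Lh\|=O(\|h\|^\alpha)\qquad(h\to0)$$
for some $L\in\Lambda(b)$. The exponent $\alpha$ is *admissible* for $(Z,W)$ if there is a constant $C$ such that every convex, nonincreasing, $1$-Lipschitz $F:B\to W$ has a point $b\in B(0,1/2)$ with
$$\|\Delta_F(b,h)\|\le C\|h\|^\alpha\qquad(\|h\|\le1/2).\tag{2}$$
The *critical order* $\alpha(Z,W)$ is the supremum of the admissible exponents, or $1$ if there are none. It depends on the cone $Z_+$.

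Since $\|\Delta_F(b,h)\|\le2\|h\|$, it suffices to check (2) for $\|h\|$ below a bound independent of $F$.

We now recall some notions from [13]. A Banach lattice $E$ is *$p$-convex*, respectively *$q$-concave*, if for some $K$ and all finite families
$$\Big\|\big(\textstyle\sum|x_i|^p\big)^{1/p}\Big\|\le K\big(\sum\|x_i\|^p\big)^{1/p},\qquad\text{respectively}\qquad\big(\sum\|x_i\|^q\big)^{1/q}\le K\Big\|\big(\sum|x_i|^q\big)^{1/q}\Big\|.$$
Let $p(E)$ be the supremum of such $p$ and $q(E)$ the infimum of such $q$, both in $[1,\infty]$. If $\dim E=\infty$, then $p(E)\le q(E)$.

A Banach space $Z$ has *type $p$* if $\mathbb E\|\sum\pm z_i\|\le K(\sum\|z_i\|^p)^{1/p}$ for some $K$, the average being over all signs. It is *$p$-smooth*, $1<p\le2$, if some equivalent norm satisfies
$$\|z+h\|^p+\|z-h\|^p-2\|z\|^p\le K\|h\|^p.\tag{3}$$
Let $t(Z)$ and $s(Z)$ be the suprema of the corresponding exponents. A $p$-smooth space is superreflexive and has type $p$.

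The following results will be used. A prime denotes the conjugate exponent.

**(R1)** ([13, Sections 1.d and 1.f].) Convexity passes to smaller exponents and concavity to larger ones. Moreover $q(E^*)=p(E)'$ and $p(E^*)=q(E)'$. A $p$-convex and $r$-concave lattice, $p\le r$, has an equivalent lattice norm for which both constants are $1$. A lattice is superreflexive exactly when $p(E)>1$ and $q(E)<\infty$, and then $s(E)=t(E)=\min\{p(E),2\}$.

**(R2)** (Krivine [14]; see also [15].) Let $E$ be an infinite-dimensional Banach lattice and $r\in\{p(E),q(E)\}$. For every $n$ there are disjoint $x_1,\dots,x_n\in E_+$ with
$$\tfrac12\|a\|_r\le\Big\|\sum a_ix_i\Big\|\le\|a\|_r\qquad(a\in\mathbb R^n).\tag{4}$$

**(R3)** (Pisier [16], James [17].) A superreflexive space is $s$-smooth for some $s>1$. If $Z$ is not superreflexive, then for some $\gamma>0$ the unit ball of $Z^*$ contains $\gamma$-trees of every height $n$. Such a tree is a family $(z^*_\sigma)$, indexed by binary words of length $|\sigma|\le n$, with $z_\sigma^*=\frac12(z_{\sigma0}^*+z_{\sigma1}^*)$ and $\|z_{\sigma0}^*-z_{\sigma1}^*\|\ge\gamma$ for $|\sigma|<n$.

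**(R4)** (Maurey and Pisier [18], with the duality of type and cotype in [19].) If $Z$ is infinite-dimensional and superreflexive, then for every $n$ there are $n$ vectors in $Z^*$ satisfying (4) with $r=t(Z)'$.

**(R5)** (Stegall [20].) If $\Phi$ is a bounded continuous real function on a closed ball of a reflexive space, then $\Phi+z^*$ attains its maximum for some functionals $z^*$ of arbitrarily small norm.

## 3. Two properties of the multiplier map

The first property links the accuracy of the sensitivity formula with the sensitivity of the multipliers themselves.

**Theorem 3.** *For a regular program, $b\in V$ and $\alpha>1$, the following are equivalent:*

(a) *$\|\Delta_F(b,h)\|=O(\|h\|^\alpha)$;*

(b) *$b$ is a point of order $\alpha$;*

(c) *$\Lambda(b)$ is a singleton $\{L_b\}$ and $\sup_{L\in\Lambda(b+h)}\|L-L_b\|=O(\|h\|^{\alpha-1})$.*

*More precisely, if $B(b,\rho)\subset V$ and $\|\Delta_F(b,h)\|\le K\|h\|^\alpha$ for $\|h\|\le\rho$, then for $\|h\|\le\rho/2$ and $L\in\Lambda(b+h)$,*
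$$\|F(b+h)-F(b)+L_bh\|\le K\|h\|^\alpha,\qquad\|L-L_b\|\le2^{\alpha+1}K\|h\|^{\alpha-1}.$$

**Proof.** Fix any $L_b\in\Lambda(b)$ and put $R(h)=F(b+h)-F(b)+L_bh$. Then $R\ge0$ and $R(h)+R(-h)=\Delta_F(b,h)$. This proves the first estimate and the equivalence of (a) and (b).

For $L\in\Lambda(b+h)$ we have
$$(L_b-L)k\le R(h+k)-R(h).\tag{5}$$
Hence $-R(h-k)\le(L_b-L)k\le R(h+k)$. Under (a), taking $h=0$ and $k\to0$ gives uniqueness, and taking $\|k\|=\|h\|$ gives the second estimate. Finally, $k=-h$ in (5) gives $0\le R(h)\le(L_b-L)h$, so (c) implies (b). $\square$

The second property is a uniform boundedness principle.

**Theorem 4.** *For $\alpha>1$ the following are equivalent.*

(a) *The exponent $\alpha$ is admissible for $(Z,W)$.*

(b) *There is a constant $C$ with the following property. If the $T$-value of a regular program is $\ell$-Lipschitz on $B(b_0,\rho)\subset V$, then some $b\in B(b_0,\rho/2)$ has a unique multiplier $L_b$, and*
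$$\|F(b+h)-F(b)+L_bh\|\le C\ell\rho\Big(\frac{\|h\|}{\rho}\Big)^{\alpha},\qquad\|L-L_b\|\le C\ell\Big(\frac{\|h\|}{\rho}\Big)^{\alpha-1}\tag{6}$$
*for all $\|h\|\le\rho/4$ and $L\in\Lambda(b+h)$. In particular, the points of order $\alpha$ are dense in $V$.*

(c) *Every regular program has at least one point of order $\alpha$.*

**Proof.** For (a)$\Rightarrow$(b), apply (2) to $z\mapsto F(b_0+\rho z)/(\ell\rho)$ and use Theorem 3. Clearly (b) implies (c).

Suppose that (a) fails. For each $k\ge1$ there is a convex, nonincreasing, $1$-Lipschitz $F_k$ on $B$, with $F_k(0)=0$, such that every $b\in B(0,1/2)$ admits an $h_k$ with $\|\Delta_{F_k}(b,h_k)\|>4^k\|h_k\|^\alpha$. Necessarily $0<\|h_k\|^{\alpha-1}<2\cdot4^{-k}$. Put $F=\sum2^{-k}F_k$. Since second differences are nonnegative,
$$\|\Delta_F(b,h_k)\|>2^k\|h_k\|^\alpha .$$
By Lemma 1(c) and Theorem 3, statement (c) fails on the interior of $B(0,1/2)$. $\square$

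In particular, admissibility is unaffected by an equivalent renorming of $Z$ or an equivalent lattice renorming of $W$.

## 4. Sensitivity analysis

In this section $W$ is $q$-concave for some $1\le q<\infty$. By (R1) we may assume that the constant is $1$. Then
$$\|v+w\|^q\ge\|v\|^q+\|w\|^q\qquad(v,w\ge0).\tag{7}$$
Every $d\in W_+$ has a *norming functional*, that is, a positive $\varphi\in W^*$ with $\|\varphi\|\le1$ and $\varphi(d)=\|d\|$. For $0\le w\le d$, inequality (7) gives
$$\|w\|^q\le\|d\|^q-\|d-w\|^q\le q\|d\|^{q-1}\varphi(w).\tag{8}$$

The first lemma follows the scalar method of touching a convex function from above by a power of the norm [7,8].

**Lemma 5.** *Let $Z$ be reflexive, $p>1$, and $F:B\to W$ convex. Let $H:B(0,1/2)\to W_+$ be continuous, with $\|H\|\le4$ and $H-F$ convex. Put $M=4^p(4^q+1)$. Then there is $b\in B(0,1/4)$ such that, with*
$$d=H(b),\qquad N(h)=\|b+h\|^p+\|b-h\|^p-2\|b\|^p,$$
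*we have, for $\|h\|\le1/4$,*
$$\big\|\tfrac12\Delta_F(b,h)\big\|^q\le\big\|d+\tfrac12\Delta_F(b,h)\big\|^q-\|d\|^q\le MN(h).\tag{9}$$

**Proof.** By (R5), for some $\|z^*\|\le1$ the function $\|H(z)\|^q-M\|z\|^p+z^*(z)$ attains its maximum on $B(0,1/2)$ at a point $b$. Comparison with $z=0$ gives $M\|b\|^p\le4^q+1$, so $\|b\|\le1/4$. Comparison with $b\pm h$ gives
$$\|H(b+h)\|^q+\|H(b-h)\|^q\le2\|d\|^q+MN(h).$$
Since $\frac12(H(b+h)+H(b-h))\ge d+\frac12\Delta_F(b,h)\ge0$, the left side is at least $2\|d+\frac12\Delta_F(b,h)\|^q$. This proves the second inequality in (9). The first follows from (7). $\square$

**Theorem 6.** *If $Z$ is $p$-smooth and $W$ is $q$-concave with $q<p$, then $p/q$ is admissible, for any cone $Z_+$.*

**Proof.** Use a norm satisfying (3). Given a convex $1$-Lipschitz $F$ on $B$, choose $S\in\partial F(0)$ and apply Lemma 5 to $H(z)=F(z)-F(0)-Sz$. By (9) and (3), $\|\Delta_F(b,h)\|^q\le2^qMK\|h\|^p$. $\square$

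Taking $W=\mathbb R$ and $Z_+=\{0\}$ and rescaling, we recover the known scalar estimate. If $Z$ is $s$-smooth, there is $C_0$ such that every real convex $1$-Lipschitz $\psi$ on a ball $B(y,\rho)$ has a point $x\in B(y,\rho/2)$ with
$$\Delta_\psi(x,h)\le C_0\rho^{1-s}\|h\|^s\qquad(\|h\|\le\rho/2).\tag{10}$$

No norm satisfies (3) with $p>2$, so Theorem 6 gives nothing when $q\ge2$. Inequality constraints allow us to pass this barrier, with the help of a local form of the classical change of density argument for lattices (cf. [13, Section 1.d]).

For $u>0$ in a Banach lattice, Kakutani's theorem identifies the ideal generated by $u$ with a lattice $C(K_u)$, with $u$ corresponding to $1$. We write $\theta u$ for the element corresponding to $\theta\in C(K_u)$.

**Lemma 7.** *Let $E$ be $p$-convex and $r$-concave with constants $1$, where $1\le p\le r<\infty$, and let $u>0$. There is a probability measure $\mu$ on $K_u$ such that*
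$$\|u\|\,\|\theta\|_{L^p(\mu)}\le\|\theta u\|\le\|u\|\,\|\theta\|_{L^r(\mu)}\qquad(\theta\in C(K_u)).$$

**Proof.** Assume $\|u\|=1$. On $C(K_u)_+$, the function $P(v)=\|v^{1/p}u\|^p$ is sublinear and $Q(v)=\|v^{1/r}u\|^r$ is superlinear. Both are continuous. At the interior point $1$, choose a subgradient $\mu$ of $P$ and a supergradient $\nu$ of $Q$.

By homogeneity, $\mu(1)=\nu(1)=1$, and $\mu\le P$ and $Q\le\nu$ on the positive cone. In particular $\nu$ is a probability measure. For $\theta\in C(K_u)$ and small $|t|$,
$$\mu\big((1+t\theta)^p\big)^{1/p}\le\|(1+t\theta)u\|\le\nu\big((1+t\theta)^r\big)^{1/r},$$
with equality at $t=0$. Differentiating the outer terms gives $\mu(\theta)=\nu(\theta)$. Thus $\mu=\nu$, and the lemma follows from $\mu\le P$ and $Q\le\mu$. $\square$

**Theorem 8.** *Let $Z$ be a Banach lattice, ordered by its positive cone, which is $p$-convex and $r$-concave for some $r<\infty$. Let $W$ be $q$-concave, with*
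$$1\le q<p\le q+1.$$
*Then $p/q$ is admissible. If $r\ge\max\{p,2\}$ and the three convexity and concavity constants are $1$, the constant in (2) depends only on $p,q,r$.*

**Proof.** By (R1) we may assume the normalization in the last sentence, and $Z$ is reflexive. The letter $C$ denotes constants depending only on $p,q,r$. Let $F:B\to W$ be convex, nonincreasing and $1$-Lipschitz.

*Step 1: choice of the point.* Choose $S\in\partial F(0)$, put $A(z)=F(0)+Sz$, and define
$$H(z)=F(z)+F(z-|z|)-2A(z)\qquad(\|z\|\le1/2).$$
The map $z\mapsto z-|z|$ is concave and $F$ is convex and nonincreasing, so $H-F$ is convex. Also $F(z-|z|)\ge F(z)\ge A(z)$, so $H\ge0$. Finally, $\|H(z)\|\le7\|z\|\le4$.

Let $b,d,N$ be given by Lemma 5. Write $u=|b|$ and $\Delta(k)=\Delta_F(b,k)$. Since $A(b)\le F(b)$, we have $d\ge F(b-u)-F(b)$. If $|k|\le au$ with $0\le a\le1$, then
$$F(b\pm k)-F(b)\le F(b-au)-F(b)\le ad.$$
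Therefore
$$|k|\le au,\quad 0\le a\le1\quad\Longrightarrow\quad\Delta(k)\le2ad.\tag{11}$$

*Step 2: the part of the perturbation that is large relative to $u$.* Define the truncations $\tau_ak=(k\wedge au)\vee(-au)$. For $\|h\|\le1/16$ put
$$e=\tau_1(4h),\qquad k=2h-e/2.$$
Then $|e|\le u$, $\|e\|\le4\|h\|$ and $|k|=(2|h|-u/2)^+$. By convexity,
$$\Delta(h)\le\tfrac12\Delta(k)+\tfrac12\Delta(e/2).\tag{12}$$
We have $|b\pm k|\le u+|k|\le u\vee4|h|$. Hence $p$-convexity gives $\|b\pm k\|^p\le\|b\|^p+4^p\|h\|^p$. By (9),
$$\|\Delta(k)\|^q\le C\|h\|^p.\tag{13}$$

*Step 3: the remaining part, level by level.* If $u=0$ or $d=0$, then $\Delta(e/2)=0$ and we are done. Otherwise apply Lemma 7 twice. In $Z$, with exponents $(p,r)$, it gives a measure $\mu$ on $K_u$. In $W$, with exponents $(1,q)$, it gives a measure $\nu$ on $K_d$.

Write $b=\chi u$, so that $|\chi|=1$. If $|\zeta|\le1$, then $|b\pm\zeta u|=(1\pm\chi\zeta)u$. We use the upper estimate of Lemma 7, the concavity of $t\mapsto t^{p/r}$, and the inequality $(1+t)^r+(1-t)^r\le2+Ct^2$ for $|t|\le1$. They give
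$$N(\zeta u)\le2\|u\|^p\Big[\Big(1+C\int\zeta^2d\mu\Big)^{p/r}-1\Big]\le C\|u\|^p\int\zeta^2d\mu.\tag{14}$$

Write $e=\theta u$, with $|\theta|\le1$. For $0\le a\le1$ let $e_a=e-\tau_ae$, so that $|e_a|=(|\theta|-a)^+u$. By (11) there are $\xi,\xi_a\in C(K_d)$, with values in $[0,1]$, such that
$$\Delta(e/2)=\xi d,\qquad\tfrac12\Delta(e_a)=\xi_ad.$$
Since $e/2=\frac12\tau_ae+\frac12e_a$, convexity and (11) give $\xi\le a+\xi_a$. Thus $(\xi-a)^+\le\xi_a$.

The lower estimate of Lemma 7 in $W$ gives $\|d+\xi_ad\|^q\ge\|d\|^q(1+\int\xi_a\,d\nu)$. Applying (9) and (14) to $e_a$, we obtain
$$\|d\|^q\int(\xi-a)^+d\nu\le C\|u\|^p\int\big((|\theta|-a)^+\big)^2d\mu\qquad(0\le a\le1).\tag{15}$$

*Step 4: summation over the levels.* If $q>1$, multiply (15) by $q(q-1)a^{q-2}$ and integrate over $0<a<1$. For $0\le t\le1$,
$$\int_0^tq(q-1)a^{q-2}(t-a)\,da=t^q,\qquad\int_0^tq(q-1)a^{q-2}(t-a)^2\,da\le t^{q+1}.$$
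If $q=1$, take $a=0$ in (15) instead. In both cases,
$$\|d\|^q\int\xi^q\,d\nu\le C\|u\|^p\int|\theta|^{q+1}d\mu.$$
Now $|\theta|\le1$ and $p\le q+1$. The two remaining estimates of Lemma 7 therefore give
$$\|\Delta(e/2)\|^q\le\|d\|^q\int\xi^q\,d\nu\le C\|u\|^p\int|\theta|^p\,d\mu\le C\|e\|^p\le C\|h\|^p.$$
Together with (12) and (13), this proves (2) with $\alpha=p/q$. $\square$

The Slater condition used in [1,2] requires $Z_+$ to have interior points. In that case no relation between $p$ and $q$ is needed. The argument is a quantitative form of the reduction to one scalar function that underlies the order bounded theory [4].

**Theorem 9.** *If $Z$ is $p$-smooth, $Z_+$ has nonempty interior and $W$ is $q$-concave with $q<\infty$, then $1+(p-1)/q$ is admissible.*

**Proof.** Choose $e$ with $B(e,1)\subset Z_+$. Then $\|e\|\ge1$, and $\pm h\le\|h\|e$ for every $h$. Let $F$ be as in Definition 2, and put
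$$\eta=\frac1{2\|e\|},\qquad d=F(-2\eta e)-F(\eta e).$$
Thus $d\ge0$ and $\|d\|\le3/2$. For $\|z\|,\|h\|\le\eta$,
$$F(z\pm h)-F(z)\le\frac{\|h\|}{\eta}\big(F(z-\eta e)-F(z)\big)\le\frac{\|h\|}{\eta}d.$$
Let $\varphi$ norm $d$. By (8), applied to a multiple of $d$,
$$\|\Delta_F(z,h)\|^q\le q(3\|h\|/\eta)^{q-1}\Delta_{\varphi\circ F}(z,h).$$
It remains to choose $z$ by applying (10) to $\varphi\circ F$ on $B(0,\eta)$. $\square$

A superreflexive space may have better type than smoothness. The next theorem shows that type suffices for some power rate, even when Theorem 6 does not apply.

**Theorem 10.** *If $Z$ is superreflexive and has type $p$, and $W$ is $q$-concave with $q<p$, then some $\alpha>1$ is admissible, for any cone $Z_+$.*

**Proof.** Put $\varepsilon=1/16$. We first prove the following claim.

*There is $r_0>0$ such that every convex $1$-Lipschitz $F:B\to W$ has a ball $B(x,t)\subset B(0,1/2)$, with $t\ge r_0$, for which*
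$$\|\Delta_F(x,h)\|\le\varepsilon t\qquad(\|h\|\le t).\tag{16}$$

By (R3), estimate (10) holds for some $s>1$. Let $K$ be the type $p$ constant of $Z$. Choose an integer $n\ge1$ and then $\eta\in(0,1/4)$ such that
$$\frac\varepsilon4n^{1/q}>2Kn^{1/p}+2,\qquad q(2n)^{q-1}C_0\eta^{s-1}\le(\varepsilon/2)^q.$$
Define $\rho_0=1/2$, $t_j=\eta\rho_{j-1}$ and $\rho_j=t_j/n$, and let $r_0=t_n$.

Suppose that the claim fails for some $F$. Starting from $y_0=0$ and $u_0=0$, we construct nested balls $B(y_j,\rho_j)$ and elements $u_j\in W_+$ with $\|u_j\|\le j$, for $j\le n$.

Given $y_{j-1}$ and $u_{j-1}$, let $\varphi$ norm $u_{j-1}$. By (10) there is $x_j\in B(y_{j-1},\rho_{j-1}/2)$ such that
$$\varphi(\Delta_F(x_j,h))\le C_0\eta^{s-1}t_j\qquad(\|h\|\le t_j).$$
Since (16) fails on $B(x_j,t_j)$, there is $e_j\in B$ for which $w=\Delta_F(x_j,t_je_j)/t_j$ has norm greater than $\varepsilon$. By (8) and the choice of $\eta$, we have $\|w\wedge2u_{j-1}\|\le\varepsilon/2$. Hence $\|(w-2u_{j-1})^+\|\ge\varepsilon/2$.

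The element $w$ is the sum of the difference quotients in the directions $e_j$ and $-e_j$. After changing the sign of $e_j$ if necessary,
$$a_j=\frac{F(x_j+t_je_j)-F(x_j)}{t_j}\qquad\text{satisfies}\qquad\|(a_j-u_{j-1})^+\|\ge\varepsilon/4.$$
Put $y_j=x_j+t_je_j$ and $u_j=u_{j-1}\vee a_j$. Then $B(y_j,\rho_j)\subset B(y_{j-1},\rho_{j-1})$ and $\|u_j\|\le j$. By (7), $\|u_j\|^q\ge\|u_{j-1}\|^q+(\varepsilon/4)^q$. After $n$ steps,
$$\|u_n\|\ge\frac\varepsilon4n^{1/q}.$$

Now take $S\in\partial F(y_n)$, so that $\|S\|\le2$. For each $j$,
$$Se_j\ge\frac{F(y_n)-F(y_n-t_je_j)}{t_j}.$$
Since $\|y_n-y_j\|\le t_j/n$, the right side differs from $a_j$ by at most $2/n$ in norm. Also $\bigvee_j|Se_j|\le\mathbb E|\sum_j\pm Se_j|$. Consequently
$$\|u_n\|\le\Big\|\bigvee_j|Se_j|\Big\|+2\le2Kn^{1/p}+2,$$
contrary to the choice of $n$. The claim is proved.

On the ball in (16), subtract from $F$ a supporting affine operator at $x$. The difference is convex and has norm at most $\varepsilon t$. By Lemma 1(a), it is $\frac12$-Lipschitz on $B(x,t/2)$.

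Put $\kappa=r_0/2$. The claim does not require monotonicity, so we may rescale and repeat. We obtain closed balls $B_k$ of radius $\kappa^k$, with $B_0=B$, such that $B_{k+1}$ lies in the concentric half of $B_k$ and $F$ minus an affine operator is $2^{-k}$-Lipschitz on $B_k$. Their common point $b$ satisfies
$$\|\Delta_F(b,h)\|\le2^{1-k}\|h\|\qquad(\|h\|\le\kappa^k/2).$$
This gives (2) with $\alpha=1+\log2/\log(1/\kappa)$. $\square$

## 5. The critical order

A *gauge* is a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ with $\omega(0+)=0$. Call $\beta\ge1$ an *obstruction* for $(Z,W)$ if, for every gauge $\omega$, there is a regular program for which
$$\|F(b+h)-F(b)+Lh\|=O\big(\|h\|^\beta\omega(\|h\|)\big)$$
holds at no $b\in V$ and for no $L\in\mathfrak L(Z,W)$.

The gauge $\omega(t)=1/\log(e+1/t)$ then yields a single program with no point of any order greater than $\beta$. In particular $\alpha(Z,W)\le\beta$. If $1$ is an obstruction, no rate whatever can be guaranteed.

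The programs constructed below have $T$-optimal solutions and $T$ is the identity. We use the convention $1/\infty=0$.

**Lemma 11.** *Let $W$ be infinite-dimensional and $q=q(W)$.*

(a) *The number $1+1/q$ is an obstruction.*

(b) *Let $1\le p<\infty$. Suppose that for every $n$ there are positive functionals $z_1^*,\dots,z_n^*$ on $Z$ satisfying (4) with $r=p'$. Then $\max\{1,p/q\}$ is an obstruction.*

(c) *If, for some $\gamma>0$, the positive part of the unit ball of $Z^*$ contains $\gamma$-trees of every height, then $1$ is an obstruction.*

**Proof.** To show that $\beta$ is an obstruction, it suffices to find $c>0$, positive numbers $t_n\to0$, and convex, nonincreasing, $1$-Lipschitz operators $F_n:Z\to W$ such that
$$\text{for every }b\in B\text{ there is }h\text{ with }\|h\|\le t_n\text{ and }\|\Delta_{F_n}(b,h)\|\ge ct_n^\beta.\tag{17}$$
Indeed, choose $n_k\to\infty$ with $\omega(t_{n_k})\le4^{-k}$, and put $F=\sum_k2^{-k}(F_{n_k}-F_{n_k}(0))$. At every $b\in B$ there are nonzero $h_k\to0$ with
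$$\|\Delta_F(b,h_k)\|\ge c\,2^k\|h_k\|^\beta\omega(\|h_k\|).$$
Since $\Delta_F(b,h)$ is the sum of the errors at $h$ and $-h$, Lemma 1(c) supplies the required program on the interior of $B$.

Let $w_1,\dots,w_n\in W_+$ be given by (R2) with $r=q$. Note that the second difference of $t\mapsto t^+$ at $t$, with step $a$, equals $(|a|-|t|)^+$.

(a) Since $Z_+\ne Z$, there is a positive functional $z^*$ of norm one. Put $s_i=-1+2i/n$ and
$$F_n(z)=n^{-1/q}\sum_{i=1}^n(s_i-z^*(z))^+w_i.$$
For $b\in B$, some $i$ satisfies $|s_i-z^*(b)|\le2/n$. Choose $h$ with $z^*(h)=3/n$ and $\|h\|\le t_n=4/n$. Then $\|\Delta_{F_n}(b,h)\|\ge\frac12n^{-1-1/q}$, which is (17).

(b) By duality, $\sum|z_i^*(z)|^p\le\|z\|^p$. Hence, with $c_n=\min\{1,n^{1/p-1/q}\}$, the operator
$$F_n(z)=c_n\sum_{i=1}^n(-z_i^*(z))^+w_i$$
is $1$-Lipschitz. It is a finite version of the classical nowhere Fréchet differentiable map $(z_i)\mapsto(|z_i|)$ on $\ell^2$.

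For $b\in B$, some $i$ satisfies $|z_i^*(b)|\le n^{-1/p}$. Since $\|z_i^*\|\ge1/2$, there is $h$ with $z_i^*(h)=2n^{-1/p}$ and $\|h\|\le t_n=5n^{-1/p}$. Then
$$\|\Delta_{F_n}(b,h)\|\ge\tfrac12c_nn^{-1/p}=\tfrac12\big(n^{-1/p}\big)^{\max\{1,p/q\}}.$$

(c) For a tree of height $n$ and a unit vector $w\in W_+$, put $F_n(z)=\psi(z)w$, where
$$\psi(z)=\max_{|\sigma|\le n}\big(-z_\sigma^*(z)-3|\sigma|/n\big).$$
At $b\in B$, the root contributes at least $-1$ and each leaf at most $-2$. The maximum is therefore attained at a word $\sigma$ with $|\sigma|<n$. Using $\sigma0$ at $b+h$ and $\sigma1$ at $b-h$ gives
$$\Delta_\psi(b,h)\ge(z^*_{\sigma1}-z^*_{\sigma0})(h)-6/n.$$
The right side equals $1/n$ for a suitable $h$ with $\|h\|\le t_n=8/(\gamma n)$. $\square$

We can now state the main result.

**Theorem 12.** *Let $Z$ and $W$ be infinite-dimensional, and put $q=q(W)$.*

(a) *(Inequality constraints.) Let $Z$ be a Banach lattice ordered by its positive cone. If $q(Z)=\infty$, then $\alpha(Z,W)=1$. Otherwise*
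$$\alpha(Z,W)=\max\Big\{1,\ \min\Big\{\frac{p(Z)}q,\ 1+\frac1q\Big\}\Big\}.$$

(b) *(Equality constraints.) Let $Z_+=\{0\}$. Then $\alpha(Z,W)>1$ if and only if $Z$ is superreflexive and $q<t(Z)$. In that case*
$$\frac{s(Z)}q\le\alpha(Z,W)\le\frac{t(Z)}q,$$
*and if $Z$ is also isomorphic to a Banach lattice $E$, then $\alpha(Z,W)=\min\{p(E),2\}/q$.*

(c) *(Solid cones.) If $Z$ is $2$-smooth and $Z_+$ has nonempty interior, then $\alpha(Z,W)=1+1/q$.*

*In all these cases $\alpha(Z,W)$ is itself an obstruction, except possibly in* (b) *when $\alpha(Z,W)>1$ and $s(Z)<t(Z)$.*

**Proof.** (a) Suppose that $q(Z)=\infty$. Then $p(Z^*)=1$, so (R2) gives $2^n$ positive functionals satisfying (4) with $r=1$. Their averages over dyadic blocks form a $1$-tree of height $n$ in the unit ball. Lemma 11(c) applies.

Suppose that $q(Z)<\infty$, so that $p(Z)<\infty$. By (R1) and (R2), applied to $Z^*$, Lemma 11(b) holds with $p=p(Z)$. Thus both $\max\{1,p(Z)/q\}$ and $1+1/q$ are obstructions. The smaller of them is the asserted value.

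If this value exceeds $1$, choose $q<q_0<p_0<p(Z)$. By Theorem 8, the exponent $\min\{p_0,q_0+1\}/q_0$ is admissible. Let $q_0\downarrow q$ and $p_0\uparrow p(Z)$.

(b) Every functional is now positive. If $Z$ is not superreflexive, (R3) and Lemma 11(c) show that $1$ is an obstruction. If $Z$ is superreflexive, (R4) and Lemma 11(b) show that $\max\{1,t(Z)/q\}$ is an obstruction. This proves the necessity of the conditions and the upper bound.

Sufficiency follows from Theorem 10. The lower bound is trivial if $s(Z)\le q$, and otherwise follows from Theorem 6. The formula for lattices follows from (R1).

(c) The upper bound is Lemma 11(a). If $q<\infty$, apply Theorem 9 with $p=2$ and concavity exponents decreasing to $q$. $\square$

Theorem 12 leaves the exact value open in the exceptional case mentioned in its last sentence. For Lebesgue spaces the critical order, when it exceeds $1$, is attained, and the constants are independent of the underlying measures.

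**Theorem 13.** *Let $Z=L^p(\mu)$ and $W=L^q(\nu)$, where $1<p<\infty$ and $1\le q<\infty$. Put*
$$\alpha=\frac{\min\{p,q+1\}}q\quad\text{if }Z_+\text{ is the usual cone},\qquad\alpha=\frac{\min\{p,2\}}q\quad\text{if }Z_+=\{0\}.$$

(a) *If $\alpha>1$, every regular program has a dense set of points of order $\alpha$. The estimates (6) hold as in Theorem 4, with $C$ depending only on $p$ and $q$.*

(b) *If both spaces are infinite-dimensional, then $\max\{1,\alpha\}$ is an obstruction.*

**Proof.** The space $W$ is $q$-concave with constant $1$. For the usual cone, apply Theorem 8 with convexity exponent $\min\{p,q+1\}$ and $r=\max\{p,2\}$; the corresponding constants of $L^p$ are $1$. For the trivial cone, the usual norm of $L^p$ satisfies (3) with exponent $\min\{p,2\}$ and a constant depending only on $p$, so the proof of Theorem 6 applies without renorming. Theorems 3 and 4 now give (a).

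Part (b) follows from Theorem 12, because $p(L^p)=q(L^p)=p$ and $q(L^q)=q$ in infinite dimension. $\square$

For example, take $Z=\ell^p_m$ with its usual cone, $Y=W=\ell^q_n$ with $q<p$, and $T$ the identity. Then $F(b)$ is the ideal point of a program with $m$ inequality constraints and $n$ objectives, and the rows of $L_b$ are the shadow prices of the separate objectives. Theorem 13 bounds their joint prediction error, at a suitable point of every ball on which $F$ is Lipschitz, with a constant independent of $m$ and $n$. The operators $F_n$ in Lemma 11(a) and (b) show that no larger exponent has this property, even for piecewise affine values.

**Remark 14.** In [2], $T$ is surjective and $Y=Y_T\oplus\operatorname{Ker}T$. If $x_b$ is $T$-optimal, the $Y_T$-component of $f(x_b)$ is $(T|_{Y_T})^{-1}F(b)$, so the preceding estimates transfer to that component.

No corresponding statement is possible for the component in $\operatorname{Ker}T$. Take $Z=W=\mathbb R$, $Y=\mathbb R^2$, $Y_+=\mathbb R_+\times\{0\}$ and $T(y_1,y_2)=y_1$. For an arbitrary function $k:\mathbb R\to\mathbb R$, let
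$$D=\operatorname{conv}\{(z,e^{-z},k(z))\mid z\in\mathbb R\},\qquad g(x)=x_1,\qquad f(x)=(x_2,x_3).$$
Since $e^{-z}$ is strictly convex and strictly decreasing, the unique $T$-optimal solution of $(1_b)$ has value $(e^{-b},k(b))$. Regularity of the second component therefore requires additional hypotheses.
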